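\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Flow Approximation at Order $3/2$ by Narrow Neural ODEs with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note concerns the number of switches that a narrow neural ODE (NODE) $\dot x=A(t)\Sigma(W(t)x+b(t))$ on $\Rd$ needs in order to reproduce the time-one map of a shallow but wide NODE, when the activation is only Lipschitz and $A(t),W(t)$ stay bounded. Elamvazhuthi obtained the error $O(1/S)$ with $S$ constant pieces. For $d\ge2$ we lower it to $O(S^{-3/2})$ in expectation at each point, and to $O(S^{-3/2}\sqrt{\log S})$ uniformly on a ball, by a random choice of weights that does not depend on the activation. We then prove worst-case lower bounds against all narrow NODEs with bounded $A(t),W(t)$. If the weights are chosen without knowledge of the activation, order $3/2$ is optimal for random choices, and order one is optimal up to logarithms for deterministic choices. If the weights may depend on the activation, then for an explicit wide network the best uniform error on a ball of radius $r$, in the worst case over bounded Lipschitz activations, has exact order $S^{-3/2}\sqrt{\log r}$ for $S^{16}\le r\le\exp(S/\log^8S)$. For fixed $r$ this last order remains open. For $d=1$, order one cannot be improved.
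\end{abstract}

\section{Introduction}

We study how accurately the time-one map of the {\it narrow} neural ODE
\begin{equation}
\label{eq:narrow}
\dot z(t)=A(t)\Sigma(W(t)z+b(t)),\qquad z(0)=x,
\end{equation}
can match the time-one map $\Phi$ of the {\it wide} neural ODE
\begin{equation}
\label{eq:wide}
\dot y(t)=F(y):=\sum_{i=1}^m A_i\Sigma(W_iy+b_i),\qquad y(0)=x.
\end{equation}
All matrices are $d\times d$, and $\Sigma$ applies an activation function $\sigma:\R\to\R$ to each coordinate. The weights $\theta=(A,W,b)$ in \eqref{eq:narrow} are piecewise constant on $[0,1]$. We write $\Theta(S,H)$ for the set of weights with at most $S$ pieces for which all entries of $A(t)$ and $W(t)$ lie in $[-H,H]$. The biases and the switching times are unrestricted. The time-one map of \eqref{eq:narrow} is denoted by $\Psi_\theta$.

Universal approximation by narrow NODEs was established in \cite{tabuada,ruiz}, and the trade-off between width and switches for interpolation was studied in \cite{alvarez}. In \cite{geshkovski}, random sampling of ReLU neurons gives the rate $S^{-1/2}$ in $L^2$ for a Sobolev class of diffeomorphisms. Our starting point is \cite{source}, where it is shown that cycling through the $m$ blocks of \eqref{eq:wide} gives a uniform error $O(1/S)$ on balls. That construction works for every Lipschitz $\sigma$, its weights do not depend on $\sigma$, and its bound $H$ does not depend on $S$. We know of no better rate under these hypotheses.

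For smooth $\sigma$, classical splitting methods give any order \cite{blanes}, since time can be reversed by changing the sign of $A$. Splitting with random durations or in random order has also been analyzed under smoothness assumptions \cite{agazzi,li}. For fields that are only Lipschitz, randomized Runge--Kutta methods have order $3/2$ \cite{kruse}, which is optimal among methods based on point evaluations \cite{heinrich}. Neither fact transfers directly to \eqref{eq:narrow}. A narrow NODE moves while it evaluates a block, and we will see that this limits splitting into the blocks to order one, even for ReLU. On the other hand, a single piece of \eqref{eq:narrow} can integrate $\sigma$ exactly over an interval, so a lower bound cannot be obtained by counting evaluations.

Our goal is to find how far the rate of \cite{source} can be improved at the final time, with $H$ fixed. Let $\mathcal A$ be the class of $1$-Lipschitz activations with $|\sigma|\le1$. We prove the following.
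\begin{enumerate}
\item For $d\ge2$ and every Lipschitz $\sigma$, random weights whose law does not depend on $\sigma$ give an expected error $O(S^{-3/2})$ at each point and a uniform error $O(S^{-3/2}\sqrt{\log S})$ on a ball (Theorem \ref{thm:upper}). For $d=1$, there is an example in which no weights in $\Theta(S,H)$ beat order one (Proposition \ref{prop:one}).
\item In the worst case over $\sigma\in\mathcal A$ and over the biases of the wide network, no random weights that are independent of $\sigma$ beat $S^{-3/2}$. No such deterministic weights beat $1/(S\log^4S)$ (Theorem \ref{thm:oblivious}).
\item Suppose that the weights may depend on $\sigma$, that $d\ge2$, and that $H\ge\max\{10,d+1\}$. For an explicit network with $m=2$, the best uniform error on a ball of radius $r$, in the worst case over $\mathcal A$, has exact order $S^{-3/2}\sqrt{\log r}$ when $S^{16}\le r\le\exp(S/\log^8S)$. On all of $\Rd$, the rate $1/S$ is optimal up to a factor $\log^4S$ (Theorem \ref{thm:adapted}).
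\end{enumerate}
We do not determine the optimal order when the radius is fixed and the weights depend on $\sigma$.

We briefly describe the ideas of the proofs. For the upper bound we write
\[
\sigma(u)=\sigma(u+s)+\big[\sigma(u)-\sigma(u+s)\big]
\]
with a small random shift $s$. The first term has a Lipschitz derivative after averaging, as in randomized smoothing \cite{duchi}, so it can be split accurately. The second term is rough, but it is small and takes only two neurons. The state therefore hardly moves while this term is applied. It acts as a point evaluation, which we place at a random time as in \cite{kruse}.

For the lower bounds we add small bumps with random signs to a locally constant activation, following Bakhvalov \cite{bakhvalov}. The main task is to show that the two NODEs respond differently to the bumps. We let the wide network read $d+1$ independent plateau heights. On each piece the narrow network misses one of them, and integration by parts in that height separates the two responses.

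\section{Analysis}

Throughout we use the same hypothesis as \cite{source}.

\begin{assumption}
\label{asmp}
The activation $\sigma$ is Lipschitz on $\R$, with constant $K$.
\end{assumption}

We write $|x|$ for the $\ell_1$ norm, $B_r$ for the open ball of radius $r$ about the origin, and $e_1,\dots,e_d$ for the standard basis. A {\it neuron} is a term $a\sigma(w\cdot x+\beta)$ with $a,w\in\Rd$ and $\beta\in\R$. The fields available in \eqref{eq:narrow} are the sums of at most $d$ neurons, and we call them narrow. The letters $c,C$ denote positive constants that may change from line to line.

We begin with the construction. Let $d\ge2$, $N\ge2$, $h=1/N$ and $\delta=\sqrt h$. For $s\in[0,\delta]$ put
\[
f_i^s(x)=A_i\Sigma\big(W_ix+b_i+s(1,\dots,1)^T\big),\qquad F^s=\sum_{i=1}^m f_i^s .
\]
The difference $f_i^0-f_i^s$ is a sum of $d$ pairs $a[\sigma(w\cdot x+\beta)-\sigma(w\cdot x+\beta+s)]$. A narrow field holds $\lfloor d/2\rfloor\ge d/3$ pairs. Hence
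\begin{equation}
\label{eq:pairs}
F-F^s=\sum_{l=1}^{3m}g_l^s,\qquad \sup_{\Rd}|g_l^s|\le C\delta,
\end{equation}
where the fields $g_l^s$ are narrow and Lipschitz uniformly in $s$.

One step of the scheme is as follows. Draw $\tau\in[0,h]$ and $s\in[0,\delta]$ independently and uniformly, and set $\tau'=h-\tau$. Then follow
\begin{equation}
\label{eq:step}
\underbrace{f_1^s,\dots,f_m^s}_{\text{each for time }\tau},\qquad
\underbrace{g_1^s,\dots,g_{3m}^s}_{\text{each for time }h},\qquad
\underbrace{f_m^s,\dots,f_1^s}_{\text{each for time }\tau'},
\end{equation}
in this order. After multiplying each field by a factor in $[0,5m]$, each of these $5m$ legs takes time $h/(5m)$. Concatenating $N$ independent steps gives random weights $\theta_N\in\Theta(5mN,H)$, where $H$ is any bound for the absolute values of the entries of $5mA_i$ and $W_i$. The law of $\theta_N$ does not depend on $\sigma$.

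In the next two statements, constants may depend on the wide network, on $\sigma$ and on the radius, but not on $N$. The biases and the radius enter only through a bound for the fields along the trajectories. Thus, {\it for $\sigma\in\mathcal A$, the constants depend only on $d$, $m$ and the matrices $A_i,W_i$.} Let $\Phi_h$ be the time-$h$ map of \eqref{eq:wide}. We first estimate the error of one step.

\begin{lemma}
\label{lem:step}
Write the result of \eqref{eq:step}, started at $x\in B_R$, as $\Phi_h(x)+\Delta(x)$. Then
\[
|\Delta(x)|\le Ch^2\quad\text{for all }(\tau,s),\qquad |\E\,\Delta(x)|\le Ch^{5/2}.
\]
\end{lemma}

\begin{proof}
Let $V_i=f_i^0(x)$ and $V=F(x)$. The path stays within $Ch$ of $x$, so freezing every field at $x$ changes the path by $O(h^2)$. Replacing next $f_i^s(x)$ by $V_i$, and $g_l^s(x)$ by zero, changes it by $O(h\delta)$. Up to $O(h\delta)$, the position is therefore $x+\tau V$ on all the middle legs, and $x+p_i^\pm(t)$ on the two legs that use $f_i^s$, where
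\begin{align*}
p_i^+(t)&=\tau\sum_{j<i}V_j+tV_i, &&0\le t\le\tau,\\
p_i^-(t)&=\tau V+\tau'\sum_{j>i}V_j+tV_i, &&0\le t\le\tau'.
\end{align*}
Since the fields are Lipschitz, the displacement over the step is
\begin{align}
&\sum_{i=1}^m\Big[\int_0^\tau f_i^s(x+p_i^+(t))\,dt+\int_0^{\tau'}f_i^s(x+p_i^-(t))\,dt\Big]\nonumber\\
&\qquad+h(F-F^s)(x+\tau V)+O(h^2\delta).\label{eq:disp}
\end{align}
Similarly,
\begin{equation}
\label{eq:exact}
\Phi_h(x)-x=\int_0^hF(x+tV)\,dt+O(h^3).
\end{equation}
Both expressions equal $hV+O(h^2)$, which proves the first bound.

Now average \eqref{eq:disp} over $s$. The functions $p_i^\pm$ do not depend on $s$, so this replaces $f_i^s$ and $F^s$ by the fields $\bar f_i$ and $\bar F$ with activation
\[
\bar\sigma(u)=\frac1\delta\int_0^\delta\sigma(u+s)\,ds .
\]
The derivative $\bar\sigma'$ is $2K/\delta$-Lipschitz. By Taylor's formula, the first line of \eqref{eq:disp} becomes
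\[
h\bar F(x)+\sum_{i=1}^m D\bar f_i(x)P_i+O(h^3/\delta),
\]
where
\[
P_i=\tau^2\Big(\sum_{j<i}V_j+\frac{V_i}2\Big)+\tau\tau'V+\tau'^2\Big(\sum_{j>i}V_j+\frac{V_i}2\Big).
\]
We have $\E\tau^2=\E\tau'^2=h^2/3$ and $\E\tau\tau'=h^2/6$. Hence $\E P_i=h^2V/2$ for every $i$, and the first line has expectation
\[
\int_0^h\bar F(x+tV)\,dt+O(h^3/\delta).
\]
The term $h(F-F^s)(x+\tau V)$ has expectation exactly $\int_0^h(F-\bar F)(x+tV)\,dt$. Adding the two and comparing with \eqref{eq:exact} gives $|\E\Delta(x)|\le C(h^2\delta+h^3/\delta)=2Ch^{5/2}$.
\end{proof}

Summing these errors gives the improved rate.

\begin{theorem}
\label{thm:upper}
Let $d\ge2$, $N\ge2$ and $r\ge1$, and let Assumption \ref{asmp} hold. The weights $\theta_N\in\Theta(5mN,H)$ have the following properties.
\begin{enumerate}[(i)]
\item For every realization, $|z(t)-y(t)|\le C/N$ for all $x\in B_r$ and $t\in[0,1]$.
\item For every $x\in B_r$, $\E|\Psi_{\theta_N}(x)-\Phi(x)|\le CN^{-3/2}$.
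\item With probability at least $1-1/N$,
\[
\sup_{x\in B_r}|\Psi_{\theta_N}(x)-\Phi(x)|\le CN^{-3/2}\sqrt{\log(rN)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All fields have linear growth, uniformly in $N$. By Gr\"onwall's lemma, the trajectories from $B_r$ stay in a ball $B_R$ that does not depend on $N$. Put $z_k=z(kh)$ and $y_k=y(kh)$, and write $z_{k+1}=\Phi_h(z_k)+\Delta_k$. Since $\Phi_h-\mathrm{id}$ is $Ch$-Lipschitz,
\[
|z_k-y_k|\le Ch\sum_{l<k}|z_l-y_l|+\Big|\sum_{l<k}\Delta_l\Big| .
\]
The discrete Gr\"onwall lemma gives $\max_k|z_k-y_k|\le C\max_k|\sum_{l<k}\Delta_l|$. The first bound of Lemma \ref{lem:step} now yields (i), because both paths move by $O(h)$ during a step.

By the same lemma, $\Delta_l$ is the sum of a martingale difference bounded by $Ch^2$ and a term bounded by $Ch^{5/2}$. The maximal Azuma--Hoeffding inequality, applied to each coordinate, gives
\[
\Prob\big(|z_N-y_N|>C(1+\lambda)N^{-3/2}\big)\le2de^{-\lambda^2},\qquad\lambda\ge0 .
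\]
Integrating in $\lambda$ proves (ii). The maps $\Psi_{\theta_N}$ and $\Phi$ are $C$-Lipschitz for every realization, and $B_r$ has an $N^{-2}$-net with at most $(3rN^2)^d$ points. A union bound over the net, with $\lambda^2=\log(2dN(3rN^2)^d)$, proves (iii).
\end{proof}

The next proposition shows that this gain cannot be obtained by rescheduling the original blocks, and that the condition $d\ge2$ is needed.

\begin{proposition}
\label{prop:one}
\begin{enumerate}[(i)]
\item Let $d\ge2$ and $\sigma(u)=\max\{u,0\}$. Consider the wide NODE with the two blocks $f_1(x)=e_1+\sigma(x_1)e_2$ and $f_2(x)=-e_1$. Every composition $\Psi$ of $S$ flows of $f_1$ and $f_2$, with arbitrary real times, satisfies $\sup_{B_1}|\Psi-\Phi|\ge1/(16S)$.
\item Let $d=1$, $\sigma(u)=1+\max\{u,0\}$ and $F(x)=\sigma(x)-\sigma(0)$. For $H\ge1$, every $\theta\in\Theta(S,H)$ satisfies $\sup_{B_1}|\Psi_\theta-\Phi|\ge1/(32He^{2H^2}S)$.
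\end{enumerate}
\end{proposition}

\begin{proof}
Let $g,g_0$ be real functions. Suppose that $g'$ is $\lambda$-Lipschitz with $\lambda\ge1$, and that $g_0(u)-2g_0(0)+g_0(-u)\ge u$ for $u>0$. The corresponding second difference of $g$ is at most $\lambda u^2$. Taking $u=1/(2\lambda)$ gives $\sup_{(-1,1)}|g-g_0|\ge1/(16\lambda)$.

For (i), let $g(u)$ and $g_0(u)$ be the second coordinates of $\Psi(ue_1)$ and $\Phi(ue_1)$. Then $g_0=\sigma$, and $g$ is a sum of at most $S$ terms $\frac12[\sigma(u+p')^2-\sigma(u+p)^2]$. So we may take $\lambda=S$.

For (ii), $g_0=\Phi$ equals $u$ for $u\le0$ and $eu$ for $u\ge0$. A narrow field $f$ is either zero or nowhere zero. In the second case its flow map $\varphi$ satisfies $\varphi'(u)=f(\varphi(u))/f(u)$. Now $\log\sigma$ is $1$-Lipschitz, and the maps $x\mapsto z(t)$ are $e^{H^2}$-Lipschitz. By the chain rule, $\log\Psi_\theta'$ is $2SHe^{H^2}$-Lipschitz. So we may take $g=\Psi_\theta$ and $\lambda=2SHe^{2H^2}$.
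\end{proof}

We turn to lower bounds for arbitrary weights in $\Theta(S,H)$, with $S\ge2$ and $H\ge1$. From here on, constants depend only on $d$ and $H$. Put $n=d+1$. The wide field will be
\begin{equation}
\label{eq:test}
F(x)=e_1\sum_{j=1}^{n}\sigma(jx_1+\alpha_j),\qquad\alpha\in\R^n,
\end{equation}
which has the form \eqref{eq:wide} with $m=2$.

We fix two smooth even functions. The first is a nonzero $\psi$ supported in $(-\frac12,\frac12)$, with
\[
\int\psi=0,\qquad\hat\psi\ge0,\qquad|\psi|,|\psi'|\le1 .
\]
A small multiple of the autocorrelation of a narrow bump of mean zero will do. The second is a probability density $\chi$ that is positive exactly on $(-1/n,1/n)$ and has $\hat\chi\ge0$. It can be taken to be the convolution square of an even density.

Let $\gamma_1,\dots,\gamma_n$ be independent with density $\chi$, and let $v=\gamma_1+\dots+\gamma_n$. The density of $v$ is bounded and continuous, and it is positive on $(-1,1)$. So the events
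\[
\mathcal V_\ell=\{2^{-\ell}<|v|\le2^{1-\ell}\},\qquad\ell\ge1,
\]
satisfy $c2^{-\ell}\le\Prob(\mathcal V_\ell)\le C2^{-\ell}$.

Let $M=C_0S$ and $J=\lceil2\log_2M\rceil$. A {\it ripple of level} $\ell\in\{1,\dots,J\}$ is the random function
\[
\rho(s)=\frac{\eta}{M}\sum_{k\in\Z}\xi_k\,\psi(Ms-k-u),\qquad\eta=\eta_0\ell^{-2},
\]
where $u$ is uniform on $[0,1]$ and the $\xi_k$ are uniform signs, all independent of each other and of $\gamma$. The constants $C_0\ge1$ and $\eta_0\le1/4$ are chosen below. The law of $\rho$ is translation invariant, and $|\rho|\le\eta/M$, $|\rho'|\le\eta$.

By a {\it local model} we mean a pair of equations, for $y\in\R$ and $z\in\Rd$,
\begin{equation}
\label{eq:local}
\dot y=v+\rho(y),\qquad
\dot z=\sum_{i=1}^da_i(t)\big[\Gamma_i(t)+\epsilon_i(t)\rho(w_i(t)\cdot z+\beta_i(t))\big],
\end{equation}
with $y(0)=0$ and $z(0)=0$, of the following kind. The interval $[0,1]$ is divided into at most $S$ pieces. On each piece, $a_i,w_i\in[-H,H]^d$, $\beta_i\in\R$ and $\epsilon_i\in\{0,1\}$ are nonrandom constants, and $\Gamma_i$ is either a nonrandom constant or a specified one of $\gamma_1,\dots,\gamma_n$. The {\it discrepancy} of the model is $G=y(1)-z_1(1)$, where $z_1$ now denotes the first coordinate.

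To show that $G$ is often large, we need a fact about random signs. The grouping in its proof is a standard device, used for instance in \cite{montgomery}.

\begin{lemma}
\label{lem:signs}
Let $\xi$ be uniform on $\{-1,1\}^p$ and let $\kappa_1,\dots,\kappa_p>0$. Suppose that $g(\xi)-\sum_k\kappa_k\xi_k$ is nondecreasing in each coordinate. Then, for every integer $q\ge1$,
\[
\Prob\Big(|g(\xi)|\ge\sqrt{\tfrac18\min\{1,q/p\}}\,\sum_k\kappa_k\Big)\ge\tfrac12\,11^{-q}.
\]
\end{lemma}

\begin{proof}
We may assume $q\le p$. Divide the indices into $q$ nonempty groups of size at most $2p/q$. The sum $Z$ of $\kappa_k\xi_k$ over one group is symmetric and satisfies $\E Z^4\le3(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z\ge\frac12(\E Z^2)^{1/2}$ with probability at least $3/32>1/11$. The Cauchy--Schwarz inequality and the independence of the groups give
\[
\Prob\Big(\sum_k\kappa_k\xi_k\ge\sqrt{q/(8p)}\sum_k\kappa_k\Big)\ge11^{-q}.
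\]
Let $\tilde g=g-\sum_k\kappa_k\xi_k$. Replacing $g(\xi)$ by $-g(-\xi)$ if necessary, we have $\Prob(\tilde g\ge0)\ge1/2$. Harris' inequality \cite{harris} says that two increasing events of independent signs are nonnegatively correlated. Applying it to $\{\tilde g\ge0\}$ and the event above finishes the proof.
\end{proof}

The following lemma is the step that uses narrowness.

\begin{lemma}
\label{lem:key}
The constants $C_0$ and $\eta_0$ can be chosen so that every local model has a level $\ell\le J$ with the following property. If $\rho$ is a ripple of level $\ell$, then for every integer $q\ge1$,
\begin{equation}
\label{eq:key}
\Prob\Big(|G|\ge\frac{c}{\ell^4M}\min\Big\{1,\sqrt{q2^\ell/M}\Big\}\ \Big|\ \mathcal V_\ell\Big)\ge c\,\ell^{-2}11^{-q}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z^0$ be the solution of the second equation in \eqref{eq:local} with $\rho=0$. It is an affine function of $\gamma$. Put $\phi_i(t)=w_i(t)\cdot z^0(t)+\beta_i(t)$, let $a_{i1}$ be the first coordinate of $a_i$, and define
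\begin{equation}
\label{eq:omega}
\omega(s)=\int_0^1\Big[\psi(Mtv-s)-\sum_{i=1}^d\epsilon_i(t)a_{i1}(t)\,\psi(M\phi_i(t)-s)\Big]dt .
\end{equation}
This function describes the first-order response of $G$ to a bump at $s/M$. The integer translates of $\psi$ have disjoint supports, so
\begin{equation}
\label{eq:omegabound}
\sum_{k\in\Z}|\omega(k+u)|\le1+dH\qquad\text{for all }\gamma,u .
\end{equation}

{\it Step 1: the two responses differ.} We show that
\begin{equation}
\label{eq:linear}
\E\int_0^1|\omega(Mt_0v)|\,dt_0\ge\frac cM .
\end{equation}
The function
\[
\nu(p)=\E\,\psi(pv)=\frac1{2\pi}\int\hat\psi(\zeta)\hat\chi(p\zeta)^n\,d\zeta
\]
is even, continuous and nonnegative, and $\nu(0)>0$. Let $\nu_0=\int_0^1\nu>0$. For $s=Mt_0v$ with $t_0\in[0,1]$, the first term of \eqref{eq:omega} has expectation
\[
\int_0^1\nu(M(t-t_0))\,dt\ge\nu_0/M,
\]
since $M\ge2$.

Now consider a piece $I$. Because $n>d$, some $\gamma_j$ does not occur among $\Gamma_1,\dots,\Gamma_d$ on $I$. For this $j$, the derivative $\partial z^0(t)/\partial\gamma_j$ is nonrandom and constant on $I$. So is $p_{I,i}:=\partial\phi_i(t)/\partial\gamma_j$. For $t\in I$, the quantity $M(\phi_i(t)-t_0v)$ is thus affine in $\gamma_j$, with slope $\lambda=M(p_{I,i}-t_0)$. Let $\psi_1$ be the compactly supported primitive of $\psi$. For $\lambda\ne0$ and any real $a$, integration by parts gives
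\[
\Big|\int\chi(g)\psi(\lambda g+a)\,dg\Big|\le\frac{\|\chi'\|_\infty\|\psi_1\|_{L^1}}{\lambda^2}.
\]
Conditioning on the other coordinates of $\gamma$, we obtain
\begin{equation}
\label{eq:decay}
\big|\E\,\psi(M\phi_i(t)-Mt_0v)\big|\le\frac{C}{M^2(p_{I,i}-t_0)^2},\qquad t\in I .
\end{equation}
There are at most $dS$ numbers $p_{I,i}$. The set $\mathcal T$ of those $t_0\in[0,1]$ at distance at least $1/(4dS)$ from all of them has measure at least $1/2$. The right side of \eqref{eq:decay} has integral at most $CS/M^2$ over $\mathcal T$. Since the lengths of the pieces sum to one,
\[
\int_{\mathcal T}\E\,\omega(Mt_0v)\,dt_0\ge\frac{\nu_0}{2M}-\frac{CS}{M^2}.
\]
For $C_0$ large, this proves \eqref{eq:linear} with $c=\nu_0/4$.

{\it Step 2: choice of the level.} Let $I_v$ be the interval with endpoints $0$ and $Mv$, and put
\[
\Lambda=\{k\in\Z:k+u\in I_v\},\qquad Y=\sum_{k\in\Lambda}|\omega(k+u)| .
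\]
The average of $Y$ over $u$ is $\int_{I_v}|\omega|$. So \eqref{eq:linear} says that $\E[Y/|v|]\ge\nu_0/4$. This average is at most $CM|v|$, and $\Prob(|v|\le2^{-J})\le CM^{-2}$. The event $|v|\le2^{-J}$ therefore contributes at most $C/M$, which is below $\nu_0/8$ after increasing $C_0$. Since $\Prob(\mathcal V_\ell)\le C2^{-\ell}$, we get
\[
\sum_{\ell=1}^J\E[Y\mid\mathcal V_\ell]\ge c .
\]
As $\sum\ell^{-2}<\infty$, there is a constant $c_1>0$ such that $\E[Y\mid\mathcal V_\ell]\ge2c_1\ell^{-2}$ for some $\ell\le J$. We take the least such $\ell$. By \eqref{eq:omegabound}, $Y$ is bounded, and so
\begin{equation}
\label{eq:good}
\Prob(Y\ge c_1\ell^{-2}\mid\mathcal V_\ell)\ge c\ell^{-2}.
\end{equation}
Nothing so far depends on $\eta_0$ or on the signs $\xi_k$.

{\it Step 3: the nonlinear equations.} Fix $(\gamma,u)$ such that $\mathcal V_\ell$ holds and $Y\ge c_1\ell^{-2}$. For the moment let the $\xi_k$ range over $[-1,1]$. The variational equation gives
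\[
\frac{\partial z(1)}{\partial\xi_k}=\frac\eta M\int_0^1U(t)\sum_{i=1}^d\epsilon_ia_i\,\psi\big(M(w_i\cdot z(t)+\beta_i)-k-u\big)\,dt,
\]
where $U(t)$ is the linearized flow from time $t$ to time $1$. Since $|\rho'|\le\eta$, the matrix $U(t)$ differs from the identity by $O(\eta)$. Since $|\rho|\le\eta/M$, we have $|z-z^0|\le C\eta/M$. So the argument of $\psi$ differs from $M\phi_i(t)-k-u$ by at most $C\eta$, which is below $1/2$ for small $\eta_0$. The same reasoning applies to $y$. Uniformly in $\xi$, it follows that
\[
\Big|\frac M\eta\,\frac{\partial G}{\partial\xi_k}-\omega(k+u)\Big|\le C_1\eta\,\mu_k,
\]
where
\[
\mu_k=\int_0^1\Big[\mathbf 1_{\{|Mtv-k-u|\le1\}}+\sum_{i=1}^d\mathbf 1_{\{|M\phi_i(t)-k-u|\le1\}}\Big]dt .
\]
Note that $\sum_k\mu_k\le3n$. Choose $\eta_0\le c_1/(6nC_1)$ and put
\[
\kappa_k=\frac\eta M\max\big\{|\omega(k+u)|-C_1\eta\mu_k,\,0\big\}.
\]
Then
\[
\sum_{k\in\Lambda}\kappa_k\ge\frac\eta M\cdot\frac{c_1}{2\ell^2}\ge\frac{c}{\ell^4M}.
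\]
Whenever $\kappa_k>0$, the derivative $\partial G/\partial\xi_k$ has the sign of $\omega(k+u)$ and absolute value at least $\kappa_k$, for all $\xi$. Replace $\xi_k$ by $-\xi_k$ where this sign is negative, and condition on all signs except those with $k\in\Lambda$ and $\kappa_k>0$. Lemma \ref{lem:signs} then applies to $G$, with
\[
p\le2^{1-\ell}M+1\le3\max\{1,2^{-\ell}M\}.
\]
Together with \eqref{eq:good}, it gives \eqref{eq:key}.
\end{proof}

Since $\ell^{-4}2^{\ell/2}\ge c$ and $J\le C\log S$, the threshold for $|G|$ in \eqref{eq:key} is at least
\begin{equation}
\label{eq:eps}
\varepsilon_q:=c_2\min\Big\{\frac{\sqrt q}{S^{3/2}},\ \frac1{S\log^4S}\Big\}
\end{equation}
for every level, with a suitable constant $c_2>0$.

We next describe activations for which \eqref{eq:narrow} and \eqref{eq:test} reduce to a local model. Put
\[
D=d^2H^2+n^2+1,\qquad L=16D(dS+n).
\]
Given an offset $o$, the points of $o+L\Z$ divide the line into half-open {\it cells}. Give each cell $P$ a height $\gamma_P\in[-1/n,1/n]$ and a function $\rho_P$ that is either zero or a ripple. Define
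\begin{equation}
\label{eq:sigma}
\sigma(s)=\min\{1,\operatorname{dist}(s,o+L\Z)\}\,\big(\gamma_P+\rho_P(s)\big),\qquad s\in P .
\end{equation}
Then $\sigma\in\mathcal A$, because $|\gamma_P|\le1/2$ and $|\rho_P|,|\rho_P'|\le1/4$.

Counting all pieces, the two NODEs have at most $dS+n$ neurons. Given an initial point $x$, we say that a neuron {\it occupies} the cell containing $w\cdot x+\beta$. We call it {\it interior} if this number is at distance at least $D$ from $o+L\Z$. Along the trajectories from $x$, the argument of every neuron moves by at most $D-1$. An interior neuron therefore stays in its cell, in the region where the first factor in \eqref{eq:sigma} equals one. Consider the following conditions at $x$.
\begin{itemize}
\item[(L1)] The wide neurons are interior and occupy distinct cells $P_1,\dots,P_n$. The cells $P_2,\dots,P_n$ have no ripple.
\item[(L2)] Each narrow neuron either is interior and occupies $P_1$ or a cell without a ripple, or has $w=0$ and occupies none of $P_1,\dots,P_n$.
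\end{itemize}
Suppose that they hold, and fix the data of all cells other than $P_1,\dots,P_n$. Then $y_1-x_1$ and $z-x$ solve a local model, with $\gamma_j=\gamma_{P_j}$ and $\rho=\rho_{P_1}(\,\cdot+x_1+\alpha_1)$. Its discrepancy satisfies $|G|\le|\Psi_\theta(x)-\Phi(x)|$.

We can now treat weights that, like those of \cite{source} and of Theorem \ref{thm:upper}, do not depend on the activation.

\begin{theorem}
\label{thm:oblivious}
Let $d\ge1$, $H\ge1$ and $S\ge2$. Consider the wide field \eqref{eq:test} with $\alpha_j=jL$. There is $c=c(d,H)>0$ such that the following hold.
\begin{enumerate}[(i)]
\item For every probability law of $\theta$ on $\Theta(S,H)$, there is $\sigma\in\mathcal A$ with
\[
\E|\Psi_\theta(0)-\Phi(0)|\ge cS^{-3/2}.
\]
\item For every $\theta\in\Theta(S,H)$, there is $\sigma\in\mathcal A$ with
\[
|\Psi_\theta(0)-\Phi(0)|\ge\frac{c}{S\log^4S}.
\]
\end{enumerate}
\end{theorem}

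\begin{proof}
We draw $\sigma$ of the form \eqref{eq:sigma} from a law that does not depend on $\theta$. Take $o$ uniform on $[0,L]$. At $x=0$ the wide neurons occupy distinct cells $P_1,\dots,P_n$. Draw a level $\ell\le J$ with probability proportional to $\ell^{-2}$. Draw the heights of $P_1,\dots,P_n$ from the law of $\gamma$ conditioned on $\mathcal V_\ell$, and put a ripple of level $\ell$ on $P_1$. All other heights and ripples are zero.

Fix $\theta$. With probability at least $1-2D(dS+n)/L=7/8$, the offset makes all neurons interior. For each such offset, (L1) and (L2) hold and we have a local model. If $\ell$ is the level that Lemma \ref{lem:key} assigns to it, then this level is drawn with probability at least $\ell^{-2}/2$. Taking $q\ge S$ in the lemma and using \eqref{eq:eps} proves (ii).

Taking $q=1$ shows that the expected error, given the offset, is at least
\[
c\,\ell^{-8}M^{-1}\min\big\{1,\sqrt{2^\ell/M}\big\}\ge cM^{-3/2}.
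\]
Here we used $\ell^{-8}2^{\ell/2}\ge c$ and $J^{-8}\ge cM^{-1/2}$. So the error, averaged over $\sigma$, is at least $cS^{-3/2}$ for every $\theta$. Averaging over $\theta$ and applying Fubini's theorem proves (i).
\end{proof}

The biases in Theorem \ref{thm:oblivious} depend on $S$. For $\sigma\in\mathcal A$, the constants of Theorem \ref{thm:upper} do not depend on the biases. So for $d\ge2$ and $H\ge\max\{10,d+1\}$, part (i) matches Theorem \ref{thm:upper}(ii) up to a constant factor.

Finally, we let the weights depend on the activation. For the wide field \eqref{eq:test} with $\alpha=0$, define
\[
\mathcal E(S,r)=\sup_{\sigma\in\mathcal A}\ \inf_{\theta\in\Theta(S,H)}\ \sup_{x\in B_r}|\Psi_\theta(x)-\Phi(x)|,
\]
with $B_\infty=\Rd$.

\begin{theorem}
\label{thm:adapted}
Let $d\ge2$ and $H\ge\max\{10,d+1\}$. There are $c,C,S_0>0$, depending only on $d$ and $H$, such that for $S\ge S_0$ and $S^{16}\le r\le\infty$,
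\[
c\min\Big\{\frac{\sqrt{\log r}}{S^{3/2}},\ \frac1{S\log^4S}\Big\}\le\mathcal E(S,r)\le C\min\Big\{\frac{\sqrt{\log r}}{S^{3/2}},\ \frac1S\Big\}.
\]
In particular, $\mathcal E(S,r)$ has exact order $S^{-3/2}\sqrt{\log r}$ for $S^{16}\le r\le\exp(S/\log^8S)$.
\end{theorem}

\begin{proof}
The upper bound follows from parts (i) and (iii) of Theorem \ref{thm:upper} with $N=\lfloor S/10\rfloor$, since the constants there do not depend on $r$ for $\sigma\in\mathcal A$.

For the lower bound, monotonicity in $r$ allows us to assume $r<\infty$. We draw $\sigma$ of the form \eqref{eq:sigma} with $o=0$. Each cell that meets $[-nr,nr]$ receives a height with density $\chi$. With probability $1/(2(dS+n))$ it also receives a ripple, whose level is uniform on $\{1,\dots,J\}$. All these choices are independent. On the other cells $\sigma=0$. We will show that a fixed $\theta$ is very unlikely to be accurate on all of $B_r$, and then take a union bound.

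{\it Step 1: test points.} Fix $\theta\in\Theta(S,H)$. Call a neuron {\it slow} if all entries of $w$ are smaller than $S^{-2}$ in absolute value, and {\it fast} otherwise. The wide neurons are fast. Let $Q=\lfloor r/S^6\rfloor$. We claim that there are points $x^1,\dots,x^Q\in B_r$, independent of $\sigma$, such that at each $x^k$:
\begin{enumerate}[(a)]
\item every fast neuron is interior;
\item no fast neuron occupies a cell that any neuron occupies at an earlier point;
\item the wide neurons occupy distinct cells, and no slow neuron occupies one of these.
\end{enumerate}
Given the earlier points, draw $x$ uniformly from $(-r/d,r/d)^d$. For a fast neuron, condition on all coordinates of $x$ except one at which $|w_j|$ is largest. Then $w\cdot x+\beta$ is uniform on an interval of length at least $2r/(dS^2)\ge L$. So (a) fails with probability at most $4D(dS+n)/L=1/4$. The cells occupied earlier have total length at most $CQS^2$, so (b) fails with probability at most $CQS^5/r\le C/S$. Condition (c) concerns at most $CS$ pairs of neurons. For each pair, the difference of the arguments has slope at least $1/2$ in absolute value in $x_1$. So (c) fails with probability at most $CSL/r$. For large $S$ these probabilities sum to less than one, which proves the claim.

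{\it Step 2: fixed weights.} Let $\theta^k$ be obtained from $\theta$ by replacing $(w,\beta)$ with $(0,w\cdot x^k+\beta)$ in every slow neuron. Along a trajectory from $x^k$ this changes the field by $O(S^{-2})$. By Gr\"onwall's lemma,
\begin{equation}
\label{eq:freeze}
|\Psi_{\theta^k}(x^k)-\Psi_\theta(x^k)|\le CS^{-2}.
\end{equation}
Put $q=\lfloor(\log r)/10\rfloor$, so that $q\ge1$ and $11^{-q}\ge r^{-1/4}$. Let $\Omega_k$ be the event
\[
|\Psi_{\theta^k}(x^k)-\Phi(x^k)|\ge\varepsilon_q .
\]
By (a), it depends only on the data of the cells occupied at $x^k$.

Condition on the data of all cells occupied at earlier points. By (b), this does not affect the law of the cells occupied by fast neurons at $x^k$. Let $P_1,\dots,P_n$ be the cells of the wide neurons. They all meet $[-nr,nr]$. With probability at least $1/2$, no cell other than $P_1$ that is occupied by a fast neuron has a ripple. Condition on this event too, and on the data of all cells other than $P_1,\dots,P_n$.

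Now (L1) and (L2) hold for $\theta^k$ at $x^k$. The heights of $P_1,\dots,P_n$ and the function $\rho_{P_1}$ still have their original joint law. Let $\ell$ be the level that Lemma \ref{lem:key} assigns to the resulting local model. The cell $P_1$ has a ripple of level $\ell$ with probability at least $c/(SJ)$, and $\Prob(\mathcal V_\ell)\ge cM^{-2}$. By \eqref{eq:key} and \eqref{eq:eps}, the probability of $\Omega_k$, given the cells occupied at earlier points, is at least
\[
cS^{-3}J^{-3}11^{-q}\ge S^{-4}r^{-1/4}
\]
for large $S$. Since $S^{11}\le r^{11/16}$, the probability that no $\Omega_k$ occurs is at most
\[
\exp\big(-QS^{-4}r^{-1/4}\big)\le\exp\big(-\tfrac12r^{3/4}S^{-10}\big)\le\exp\big(-\tfrac12Sr^{1/16}\big).
\]
For large $S$, the right side of \eqref{eq:freeze} is at most $\varepsilon_q/2$. Hence
\begin{equation}
\label{eq:small}
\Prob\Big(\sup_{B_r}|\Psi_\theta-\Phi|<\varepsilon_q/2\Big)\le\exp\big(-\tfrac12Sr^{1/16}\big).
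\end{equation}

{\it Step 3: all weights.} Let $R=(n+H)r+L+D$. For every realization of $\sigma$, a neuron with $|\beta|\ge R$ vanishes along all trajectories from $B_r$. So it suffices to consider biases in $[-R,R]$. Such a $\theta$ is described by at most $CS$ real numbers of size at most $Cr$, the switching times included. Round each of them toward zero to a multiple of $r^{-2}$. The rounded weights belong to $\Theta(S,H)$. By Gr\"onwall's lemma, rounding changes $\Psi_\theta$ on $B_r$ by at most $C(r+S)r^{-2}\le\varepsilon_q/4$, for every $\sigma\in\mathcal A$.

There are at most $\exp(CS\log r)$ rounded weights. Since $r\ge S^{16}$, we have $C\log r<\frac12r^{1/16}$ for large $S$. By \eqref{eq:small} and a union bound, there is a realization of $\sigma$ for which all rounded weights have error at least $\varepsilon_q/2$. For this $\sigma$, every $\theta\in\Theta(S,H)$ has error at least $\varepsilon_q/4$. This is the required bound.
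\end{proof}

Replacing $\sigma(s)$ by $\sigma(rs)/r$ rescales both NODEs and gives $\mathcal E(S,1)\ge\mathcal E(S,r)/r$ for $r\ge1$. Under the hypotheses of Theorem \ref{thm:adapted} we therefore have
\[
cS^{-35/2}\le\mathcal E(S,1)\le CS^{-3/2}\sqrt{\log S}.
\]
So even on the unit ball, bounded weights adapted to a Lipschitz activation have a finite worst-case order, with a bound that does not depend on $d$ or $H$. We do not know whether this order is $3/2$.

\end{document}
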